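# Constant Expected-Time Loading of Shallow 1-Dimensional Networks: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that a line of processors can load a random task of fixed size into a shallow 1-dimensional network, with each processor communicating for an expected time independent of the width. His proof reduces loading to path finding and studies a domination relation in products of Boolean matrices. It omits the coordination of the processors' choices.

We give a proof that needs neither the reduction nor domination, and that includes the coordination. Outputs whose response never varies are set aside, and the others fall into short clusters that can be loaded separately. As in the original proof, nodes must be able to compute constants, output nodes feed no other node, and local computation is free. The same bound holds when the random task is conditioned on being loadable.

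## 1 Introduction

To *load* a network is to choose a function for each node so that the whole reproduces some given data [Jud90]. For networks of bounded depth that extend in only one direction, a serial machine can do this in time linear in the width [Jud88]. In [Jud92], Judd gave the problem to a line of processors and drew the data at random. He showed that a processor can expect to settle on a safe function for a node after a constant amount of communication.

That proof, the only one we know of, has four stages. It builds a graph whose points are partial solutions, so that solutions become paths. It characterizes safe choices by domination among the rows of a product of adjacency matrices. It shows that domination occurs once two adjacent outputs have constant responses. Finally, it estimates the wait for this event. The argument is given for one node in a three-layer example, and the problem of making different processors' choices agree is left aside.

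We keep Judd's event and his estimate, but use the event at the start. An output with a constant response places no demand on the nodes below it, so it can be removed before any searching is done. What remains is a collection of unrelated problems on disjoint sets of nodes. There is then no graph to build and no matrix product to follow, and agreement between processors is automatic. Settling the easy parts of a problem and then solving the small leftover components is a familiar plan. It goes back to Beck [Bec91] and is called *shattering* in distributed computing [BEPS16]. The proof below uses no result from any of these papers.

## 2 Shallow 1-D Loading

### 2.1 Loading

An architecture is a feed-forward network of Boolean nodes, with depth at most $d$, bounded fan-in, and output nodes numbered $1,\dots,n$. The *support cone* $C_i$ consists of output node $i$ and all nodes that lead to it. Every node lies in some cone. We assume the following throughout.

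- **(A)** No output node feeds another node. Thus output node $i$ lies in no cone but $C_i$.
- **(B)** For some fixed $w\ge1$, the cones $C_i$ and $C_j$ are disjoint whenever $|i-j|>w$.
- **(C)** The set of available node functions contains the constants 0 and 1.

This is the setting of [Jud92]. Condition (B) is the bounded-bandwidth meaning given there to "1-D", and the proof there uses (A) and (C). In its *regular architecture*, each of $d\ge2$ layers has its $i$th node reading positions $i$ and $i+1$ of the layer below. Then $C_i$ reads stimulus bits $i,\dots,i+d$, and $w=d-1$. Both the linearly separable functions and the set of all Boolean functions satisfy (C).

A *task* of size $t\ge1$ is a list of $t$ pairs, each consisting of a binary stimulus and an $n$-bit response. In a *random* task, all the bits are independent and uniform. The *column* $y_i\in\{0,1\}^t$ lists the $i$th bits of the $t$ responses. An assignment of functions to nodes *gets output $i$ right* if that output produces $y_i$ on the $t$ stimuli. A *solution* gets every output right, and a task that has one is *loadable*.

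### 2.2 Model of Computation

The machine is that of [Jud92]. There are $n$ processors in a line, each knowing the architecture and its own index. Processor $i$ starts with *record* $i$, which consists of $y_i$ and the stimulus bits read by $C_i$. Its job is to choose functions for the nodes of $C_i$.

The length of a record does not depend on $n$. In one step, a processor may send one record to each neighbour. Only these steps are counted.

### 2.3 Question and Approach

A processor must commit itself having seen only some of the records. Its choice is *safe* if every loadable task with those records has a solution that includes the choice.

**Theorem 1** *Under (A)–(C), there is a deterministic algorithm with the following properties.*

1. *Each processor either makes a safe choice for its cone or reports failure. If the task is loadable, none reports failure, and the choices agree and form a solution. Otherwise at least one reports failure.*
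2. *On a random task of size $t$, each processor consults an expected number of at most $2w\,2^{w(t-1)}$ records besides its own. Its expected halting time is at most $1+2w\,2^{w(t-1)}$.*

These bounds do not involve $n$. The statement contains both Theorem 2 of [Jud92], on a safe choice for one node, and Claim 1 of that paper, on loading the whole network.

We first give a rule for loading and show that it is correct and local. We then estimate how far a processor must look in order to apply it.

## 3 Clusters

Call an index $i$ *idle* if $y_i$ is all 0s or all 1s, and *busy* otherwise. A *wall* is a run of $w$ consecutive idle indices. The walls cut the busy indices into *clusters*: two busy indices are in the same cluster when no wall lies between them.

The *view* $V_i$ is the interval of indices $j$ such that no wall lies strictly between $i$ and $j$. It is what processor $i$ sees by reading outward on each side until it has seen a whole wall or reached the end of the network.

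```
index     1   2   3   4   5   6   7   8   9  10  11  12
busy?     *   .   *   .   .   *   *   .   *   .   .   *
clusters  [-------]           [-----------]          [-]
V_7                   [---------------------------]
```

Figure 1: Clusters and a view, for $w=2$.

Fix an ordering of assignments in advance.

**The rule:**

1. Give each idle output node the constant function that its column calls for.
2. For each cluster, give the union of its cones the first assignment that gets the cluster's outputs right. If there is none, the cluster *fails*.
3. Give every remaining node the constant 0.

**Lemma 2** *(a) If some cluster fails, the task is not loadable. If none fails, the rule produces a solution. (b) What the rule does in $C_i$ is determined by the records in $V_i$.*

**Proof**: (a) Any solution gets the outputs of every cluster right, so no cluster of a loadable task fails. Indices in different clusters differ by more than $w$, so their cones are disjoint by (B). By (A), none of these cones contains an idle output node. Hence the rule never assigns a node twice. If no cluster fails, step 1 gets the idle outputs right and step 2 gets the busy ones right.

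(b) The view contains every index within $w$ of $i$, and hence the index of every cone that meets $C_i$. On each side it ends with a wall or at the end of the network, so it contains the whole cluster of each of its busy indices. Its records therefore identify every cluster whose cones meet $C_i$, and supply all the data that the rule uses for those clusters. They also include $y_i$, which settles step 1 in $C_i$. □

## 4 Proof of Theorem

Processor $i$ collects the records in $V_i$ and applies the rule to $C_i$. It reports failure if a cluster in its view fails.

**Proof** of Theorem 1: By Lemma 2(b), all the processors are carrying out parts of the same rule, so their choices agree. By Lemma 2(a), they produce a solution if there is one, and otherwise some processor reports failure. Each choice is safe, because every loadable task with the same records in $V_i$ leads to the same choice, as part of a solution to that task. This proves part 1.

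Let $N_i=|V_i|-1$. To collect the records, each processor sends its own in both directions, and passes along each record of its view one step after receiving it. If $j\in V_i$, then $j$ is also in the view of every processor between $j$ and $i$, so record $j$ reaches processor $i$ at step $|i-j|$. Processor $i$ can therefore halt, with its forwarding done, after at most $N_i+1$ steps.

In a random task, the indices are idle independently with probability $2^{1-t}$. A block of $w$ consecutive indices is thus a wall with probability $q=2^{-w(t-1)}$. An index at distance $k$ from $i$ is separated from $i$ by $\lfloor (k-1)/w\rfloor$ disjoint blocks, and it lies in $V_i$ only if none of them is a wall. Summing over both sides of $i$ gives

$$
\mathbb E\,N_i\;\le\;2\sum_{k\ge1}(1-q)^{\lfloor (k-1)/w\rfloor}\;=\;\frac{2w}{q}\;=\;2w\,2^{w(t-1)}. \tag{1}
$$

This proves part 2. □

## 5 Interpreting the Constants

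The proof is now complete. This section relates the bound to the original one and extends it to loadable tasks.

**Domination distance.** Judd measures the leftmost processor's communication by the least $h$ at which some assignment $\alpha$ to $C_1$ *dominates*. In terms of assignments, this means that any assignment getting outputs $1,\dots,h$ right can be altered to equal $\alpha$ on $C_1$, keeping those outputs right and leaving $C_h$ unchanged.

Our bound applies to this measure too. Unless $V_1$ is the whole network, let $h=N_1+2$ be the first index beyond it, so that $h-w,\dots,h-1$ is a wall. Take any assignment that gets outputs $1,\dots,h$ right. Its existence shows that no cluster to the left of the wall fails. Overwrite $C_1,\dots,C_{h-w-1}$ with the rule's choices, and give the wall's output nodes their constants. By (A) and (B), this leaves $C_h$ unchanged, and outputs $1,\dots,h$ are still right. So the rule's choice on $C_1$ dominates at $h$.

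Processor 1 looks in one direction only, so for the three-layer regular architecture (1) improves to $\mathbb E\,N_1\le 2\cdot2^{2(t-1)}$. This is Judd's figure apart from a factor of 2, which arises because we count single cones rather than pairs.

**Loadable tasks.** Judd notes that the theorem has a trivial proof of no practical interest: a processor that sees an impossible demand may choose anything. Such demands are common. In the regular architecture with $t\ge2$, the first two stimuli agree on bits $i,\dots,i+d$ while their responses differ at $i$ with probability $2^{-(d+2)}$. These events are independent for indices spaced $d+1$ apart, so only an exponentially small fraction of tasks is loadable.

An average over all tasks, such as (1) or the estimate in [Jud92], therefore does not by itself give a constant bound for the loadable ones. One further observation does.

**Corollary 3** *Under (A)–(C), the bounds of Theorem 1 also hold for a task drawn uniformly from the loadable tasks of size $t$. If each cone reads at most $b$ stimulus bits, then for this distribution $t$ may be replaced in the bounds by $s=\min(t,2^b)$.*

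**Proof**: Fix the stimuli and all columns other than $y_j$, in any way that can be completed to a loadable task. The completions are equally likely. There are at most $2^s$ of them, because $y_j$ has $t$ bits and must be a function of the stimulus bits read by $C_j$. Both constant columns are among them, because making output node $j$ constant disturbs no other output.

So $j$ is idle with probability at least $2^{1-s}$, whatever the rest of the task may be. By the chain rule, a block is a wall with probability at least $2^{-w(s-1)}$, whatever the columns outside it may be. The estimate (1) follows with this value of $q$. □

**Local computation.** Although computation is free in the model, exhaustive search is not essential. The proof requires only that all processors solve a given cluster in the same way. For the regular architecture, they may all run the linear-time serial algorithm of [Jud88] on the stretch of network that the cluster spans, and keep the functions it finds for the cluster's cones. For fixed $d$ and $t$, the work of processor $i$ is then $O(N_i+1)$, which also has constant expectation.

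## 6 Conclusions

Under (A)–(C), constant expected loading time comes down to two facts: outputs with constant responses can be removed, and a random task has a wall within constant expected distance of any index. The first fact also gives safety and agreement between processors.

The limitations are those of the original result. The data must be matched exactly, and the constant is large. The bound concerns each processor separately, as does the node-averaged measure of [Feu20], and it is not a bound on the time at which the last processor halts.

Condition (C) cannot simply be dropped from Theorem 1. Take $n+1$ one-input hidden nodes, each able to copy or negate its own stimulus bit. Let output $i$ be able to compute only the exclusive-or of hidden nodes $i$ and $i+1$. Then (A) and (B) hold, and every task of size 1 is loadable. However, the values of the first and last hidden nodes must differ by the parity of the entire response. Processors 1 and $n$ must between them hear from every position, so at least one of them needs expected time linear in $n$.
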